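# The Price of Polynomial Time in Online Scheduling with Time-Varying Costs of AoI

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $N$ sources that share one reliable channel and pay separate, bounded, adversarial costs of Age of Information. Time is divided into $T$ epochs, ages are reset between epochs, and the cost functions may change in every slot. Cost is averaged over the sources and slots of an epoch. We ask for the smallest $\alpha$ such that a polynomial-time learner has regret at most $\alpha T$, plus a polynomially sublinear term, against the best fixed schedule.

Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we determine $\alpha$ up to a constant factor. For costs that are nondecreasing in age, it is $\Theta(N^{-2/3})$. If costs may fall by up to $\delta$ per unit of age, where $\delta\le1$ is at least inverse polynomial in $N$, it is $\Theta(\sqrt{\delta+1/N})$. The upper bounds are unconditional and hold for every epoch length. They also hold with bandit feedback against an oblivious adversary. The lower bounds use polynomially long epochs within which the costs vary. As an application, we bound the regret in actual tracking error for arbitrary speed-limited trajectories in a bounded region.

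## 1 Introduction

A monitor that follows many systems over one channel must decide whose information to refresh. Age of Information (AoI), the time since the monitor's latest sample was taken, is a standard basis for this decision [2, 3]. When each source has a known increasing cost of AoI, the Whittle index gives a simple scheduling rule [4], with optimality guarantees in certain large-system regimes [5].

Tripathi and Modiano [1] introduced the problem in which the costs are unknown and adversarial. Learning over all schedules takes exponential time, so they proposed Follow the Perturbed Whittle Leader. For $T$ epochs of $M$ slots and costs in $[0,1]$, their regret bound is $\alpha T+2\sqrt{2MNT}$. The parameter $\alpha$ comes from an assumption: the Whittle policy and the optimal policy for one set of costs must perform within $\alpha$ of each other under every other set of costs. They suggested that $\alpha$ vanishes as $N$ grows.

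Their model also requires costs to be monotone and fixed within an epoch. The error in tracking a moving node has neither property, since the node can stop, start or turn back at any time. Costs that change from slot to slot also arise in context-aware control [6], and non-monotone costs arise in remote inference [7].

This leads to our question: *when costs of AoI can change in every slot, how much must an efficient scheduler lose in the long run?* We answer it up to constant factors. The lower bounds in the table assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and concern the worst case over epoch lengths.

| Costs, with values in $[0,1]$ | Best coefficient of $T$ in the regret |
|---|---|
| nondecreasing in age | $\Theta(N^{-2/3})$ |
| falling by at most $\delta$ per unit of age, $N^{-O(1)}\le\delta\le1$ | $\Theta(\sqrt{\delta+1/N})$ |

Monotonicity thus allows a scheduler to beat the $N^{-1/2}$ fluctuations of independent sampling. Even an inverse polynomial violation of it removes the advantage.

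Earlier work on online learning does not determine these rates. Reductions from approximation algorithms [8] inherit the error of their oracle. Work on adversarial restless bandits [9] and on AoI over non-stationary channels [10] concentrates on learning unknown dynamics.

The closest techniques come from offline broadcast scheduling. Bansal, Charikar, Khanna and Naor [11] round a linear program with random offsets and a queue, which gives a square-root loss. Later work splits the solution into blocks [12] and uses the discrepancy of permutations for both algorithms and hardness [13]. Those results concern average response time. Fetik [14] recently showed that fixed periodic deadlines of comparable size and density at most one can be met with polylogarithmic extra delay. Our lower bound shows that a polynomial loss appears once the requirements vary with time.

In Section 2 we describe the model and its relaxation. In Section 3 we give two rounding procedures that do not need to know the costs, and build an online algorithm on them. The main new tool is a coloring lemma that loses no logarithmic factor. For the model of [1], the algorithm has regret $O(N^{-2/3}T+\sqrt{T\log M})$ with no closeness assumption.

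In Section 4 we prove the matching lower bounds. Like Charikar, Newman and Nikolov [21], we amplify the hardness of set splitting with a sign matrix. The new difficulty is that a schedule can change the assignment it encodes as time passes. In Section 5 we apply the algorithm to mobility tracking.

## 2 Multiple Source Monitoring

### 2.1 Epochs with Slot-Dependent Costs

There are $N$ sources and $T$ epochs of $M\ge2$ slots. Before epoch $k$, the scheduler chooses a schedule $\pi_k$, which assigns each slot to one source or leaves it idle. Every epoch starts with $A_i(1)=1$, and

$$
A_i(t+1)=\begin{cases}1,&\text{if source } i \text{ is scheduled in slot } t,\\ A_i(t)+1,&\text{otherwise.}\end{cases}
$$

An adversary chooses a function $f^{(i)}_{k,t}:\{1,\dots,t\}\to[0,1]$ for each source and slot. We write $f_k$ for this collection. The cost of the epoch is

$$
C_k(\pi)=\frac1{NM}\sum_{i=1}^N\sum_{t=1}^M f^{(i)}_{k,t}(A_i(t)).
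$$

We omit $k$ when discussing one epoch. For a known $\delta\in[0,1]$, the costs are **$\delta$-monotone** if each function satisfies $f(a+1)\ge f(a)-\delta$. Monotone costs have $\delta=0$, and $\delta=1$ imposes no restriction. The separable model of [1] is the case of monotone costs that do not depend on $t$. Define

$$
\alpha(N,\delta)=\begin{cases}N^{-2/3},&\delta=0,\\ \sqrt{\delta+1/N},&\delta>0.\end{cases}
$$

**Feedback structure.** With full feedback, $f_k$ is revealed after epoch $k$. With bandit feedback, as in [1], the value $f^{(i)}_{k,t}(A_i(t))$ is revealed only when source $i$ is scheduled in slot $t$.

**Objective.** The scheduler minimizes

$$
\mathrm{Regret}_T=\sum_{k=1}^T C_k(\pi_k)-\min_\pi\sum_{k=1}^T C_k(\pi).
$$

An oblivious adversary fixes all costs in advance. An adaptive adversary may choose $f_k$ after seeing the earlier epochs. Costs are given as tables of rational numbers, and all constants hidden in asymptotic notation are absolute.

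### 2.2 Relaxed Schedules

In the spirit of Whittle [26], we first impose the channel constraint only in expectation. A **relaxed schedule** $\mu$ consists of probability distributions $\mu_{i,t}$ on $\{1,\dots,t\}$ such that, for $t<M$,

$$
\mu_{i,t+1}(a+1)\le\mu_{i,t}(a),\qquad \sum_i\mu_{i,t+1}(1)\le1 .
$$

These constraints define a polytope $\mathcal P$ of polynomial size. Suppose source $i$, at age $a$ in slot $t$, updates with probability $1-\mu_{i,t+1}(a+1)/\mu_{i,t}(a)$. Then its age in slot $t$ has distribution $\mu_{i,t}$. We call this its *ideal update process*. The cost of $\mu$ is

$$
\langle f,\mu\rangle=\frac1{NM}\sum_{i,t,a}f_t^{(i)}(a)\,\mu_{i,t}(a).
$$

Every schedule gives a point of $\mathcal P$ with the same cost.

## 3 Online Scheduling

An online scheduler must turn a relaxed schedule into a feasible one before it sees the costs. We begin with two procedures that do this.

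### 3.1 Monotone Costs

We represent the update probabilities by many tokens of small weight. We then repeatedly discard half of the tokens and double the weight of the rest, as in the bit-by-bit rounding of [18]. Keeping alternate tokens of each source preserves its expected cost, but may overload the channel. The next lemma balances the channel while rarely breaking the alternation.

Consider a sequence of tokens, each belonging to a source and colored $\pm1$. A **defect** is a pair of successive tokens of one source that have the same color.

**Lemma 1.** *For any sequence of $n$ tokens and any power of two $L$, one can compute in polynomial time a coloring with at most $2n/L$ defects in which every prefix sum has absolute value $O(\sqrt L)$.*

*Proof.* See Appendix A. ∎

In the last halving, the imbalance adds $O(\sqrt L)$ per slot to the total cost of all sources. Each defect can be repaired at cost $N$, which adds $O(N/L)$ per slot. The two terms balance at $L\approx N^{2/3}$.

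**Theorem 1.** *A randomized polynomial-time procedure maps any $\mu\in\mathcal P$ to a schedule $\pi$ such that, for all monotone costs $f$,*

$$
\mathbb E\,C(\pi)\le\langle f,\mu\rangle+O(N^{-2/3}).
$$

*Proof.* See Appendix B. ∎

### 3.2 Non-Monotone Costs

When an extra update can hurt, we preserve each source's whole update pattern. Put $\varepsilon=\min\{1,\sqrt{\delta+1/N}\}$.

**Algorithm 1: Latest Expiry First**

1. Sample the ideal update processes independently. Discard each source independently with probability $\varepsilon$.
2. Treat each ideal update of a remaining source as a request. It is alive from its own slot up to, but excluding, the slot of that source's next request. A source's last request never expires.
3. In each slot, serve the alive unserved request that expires last, breaking ties by source index. Idle if there is none.

**Theorem 2.** *For every $\mu\in\mathcal P$ and all $\delta$-monotone costs $f$, Algorithm 1 satisfies*

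$$
\mathbb E\,C(\pi)\le\langle f,\mu\rangle+7\sqrt{\delta+1/N}.
$$

*Proof.* See Appendix C. ∎

We write $\mathrm{Round}(\mu)$ for the procedure of Theorem 1 when $\delta=0$, and for Algorithm 1 otherwise.

### 3.3 Learning the Relaxed Schedule

The cost is linear on $\mathcal P$, so we can use entropy regularization over occupancy measures, as in [19]. Let

$$
R(\mu)=\frac1{NM}\sum_{i,t,a}\mu_{i,t}(a)\ln\mu_{i,t}(a).
$$

**Algorithm 2: Follow the Rounded Leader.** In each epoch $k$:

1. Compute $\mu_k=\arg\min_{\mu\in\mathcal P}\big\{\sum_{j<k}\langle g_j,\mu\rangle+R(\mu)/\eta\big\}$.
2. Play $\pi_k=\mathrm{Round}(\mu_k)$.
3. Set $g_k=f_k$.

#### 3.3.1 Full Feedback

**Theorem 3.** *For $\delta$-monotone costs chosen by an adaptive adversary, Algorithm 2 with $\eta=\sqrt{(\ln M)/T}$ runs in polynomial time and satisfies*

$$
\mathbb E[\mathrm{Regret}_T]=O\big(\alpha(N,\delta)\,T+\sqrt{T\log M}\big).
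$$

*Proof.* See Appendix D. ∎

#### 3.3.2 Dynamic Regret

Rounding also makes the dynamic regret argument of [1] unconditional. Suppose that $\sum_{k\ge2}\max_\pi|C_k(\pi)-C_{k-1}(\pi)|\le V_T$.

**Corollary 1.** *With $\delta$-monotone costs and full feedback, playing $\pi_k=\mathrm{Round}(\arg\min_{\mu\in\mathcal P}\langle f_{k-1},\mu\rangle)$ for $k\ge2$ gives*

$$
\mathbb E\sum_{k=1}^T\Big(C_k(\pi_k)-\min_\pi C_k(\pi)\Big)\le O(\alpha(N,\delta)\,T)+V_T+1 .
$$

*Proof.* By Theorems 1 and 2, $C_{k-1}(\pi_k)$ exceeds $\min_\pi C_{k-1}(\pi)$ by $O(\alpha(N,\delta))$ in expectation. Replacing $C_{k-1}(\pi_k)$ by $C_k(\pi_k)$ adds at most $V_T$ in total. The first epoch costs at most one. ∎

#### 3.3.3 Bandit Feedback

Let $\gamma=\min\{1,\alpha(N,\delta)\}$. With probability $\gamma$, replace the epoch's schedule by a probe. Choose $(i,t,a)$ uniformly among the $P\le NM^2$ triples with $a\le t$. Schedule source $i$ in slot $t$ and, if $a<t$, in slot $t-a$. Leave the other slots idle. This reveals $f^{(i)}_{k,t}(a)$.

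Let $g_k$ equal $P/\gamma$ times the revealed value at that coordinate, and zero elsewhere. In epochs without a probe, set $g_k=0$.

**Theorem 4.** *For $\delta$-monotone costs chosen by an oblivious adversary, this variant with $\eta=\sqrt{\gamma(\ln M)/(TNM^3)}$ satisfies*

$$
\mathbb E[\mathrm{Regret}_T]=O\big(\alpha(N,\delta)\,T+NM^{3/2}\sqrt{T\log M}\big).
$$

*Proof.* See Appendix D. ∎

We have not optimized the second term.

## 4 Computational Limits

We now show that the coefficient of $T$ cannot be improved by more than a constant factor. Throughout this section, $\delta=\delta(N)$ is either identically zero or a polynomial-time computable rational in $[N^{-d},1]$ for some fixed $d$.

**Theorem 5.** *There is an absolute constant $c>0$ with the following property. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm can, for all large $N$ and all given $\delta$-monotone costs, output a schedule $\pi$ with*

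$$
\mathbb E\,C(\pi)\le\min_{\pi'}C(\pi')+2c\,\alpha(N,\delta).
$$

*The hard instances have $M=O(N^{5/3})$ if $\delta=0$, and $M=O(N^2+N/\delta)$ otherwise.*

*Proof.* See Appendix E. ∎

**Corollary 2.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no learner with running time polynomial in $N,M,T$ guarantees*

$$
\mathbb E[\mathrm{Regret}_T]\le c\,\alpha(N,\delta)\,T+\mathrm{poly}(N,M)\,T^{1-\beta}
$$

*for all $\delta$-monotone costs, for any fixed $\beta>0$. This holds even with full feedback and the same costs in every epoch.*

*Proof.* Repeat one instance for polynomially many epochs, enough to make the second term at most the first. The cheapest schedule played then contradicts Theorem 5. ∎

The two rates differ because of the cost of changing a source's update pattern. With monotone costs, one extra update moves a source from one pattern to another at no loss to that source. Otherwise, the monitor may hold an old sample that is useful and cannot be recovered once overwritten.

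## 5 Mobility Tracking

Let $N$ nodes move in a metric space of diameter at most $D$. Each moves at most $v\le D$ per slot, and its position $x_i(0)$ is known at the start of each epoch. The trajectories are fixed in advance and are otherwise arbitrary. The base station stores the latest reported positions, so its error for node $i$ is $\mathrm{dist}\big(x_i(t),x_i(t-A_i(t))\big)$.

**Corollary 3.** *Given $v$ and $D$, and observing only the reported positions, a polynomial-time scheduler achieves expected regret*

$$
O\Big(T\sqrt{vD+D^2/N}+DNM^{3/2}\sqrt{T\log M}\Big)
$$

*in average tracking error against the best fixed schedule.*

*Proof.* By the triangle inequality, the costs $f_t^{(i)}(a)=\mathrm{dist}(x_i(t),x_i(t-a))/D$ are $(v/D)$-monotone. Comparing a new report with the stored position gives exactly the bandit feedback of Section 2.1. Apply Theorem 4. ∎

Suppose instead that the cost is the distance traveled since the last report, capped at $D$, and that reports include this distance. The costs are then monotone. The first term becomes $O(DN^{-2/3}T)$, with no speed limit.

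## 6 Conclusion

For bounded separable costs of AoI that may change in every slot, we have determined the long-run loss of polynomial-time online scheduling up to a constant factor, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The rate is $N^{-2/3}$ for monotone costs and $\sqrt{\delta+1/N}$ when $\delta$ is at least inverse polynomial.

The lower bounds do not cover costs that are fixed within an epoch, or costs required to come from planar trajectories. The exact rates for those subclasses, and for unreliable channels, are not settled here.

## Appendix A: Proof of Lemma 1

We use the deterministic form [17, Theorem 1] of the Lovett–Meka theorem [16].

**Partial coloring theorem.** *Let $y\in[-1,1]^m$, let $w_j\in\mathbb R^m$, and let $\lambda_j\ge0$ satisfy $\sum_je^{-\lambda_j^2/16}\le m/32$. One can compute in polynomial time $y'\in[-1,1]^m$, with at least half of its coordinates in $\{\pm1\}$, such that $w_j\cdot(y'-y)\le O(\lambda_j\|w_j\|_2)$ for all $j$.*

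A *segment* is a run of successive tokens of one source. Each segment has a variable $y\in[-1,1]$, and its tokens have values $y,-y,y,\dots$. The segment and its tokens are *free* while $|y|<1$, and *fixed* afterwards.

### A.1 Fixing half of the segments

Take $m$ free segments of length at most $\ell$, a power of two. We show how to fix half of them while changing every prefix sum by $O(\sqrt\ell)$. This is the chaining argument used for permutations in [15]. If $m<32$, round the variables arbitrarily, which changes each prefix sum by $O(1)$.

Otherwise, list the at most $m\ell$ tokens of these segments in their original order. The sum over an interval $J$ of this list is $w_J\cdot y$. Alternation puts every entry of $w_J$ in $\{0,\pm1\}$, so $\|w_J\|_2\le\sqrt{|J|}$.

For $0\le j\le\log_2(128\ell)$, divide the list into intervals of $128\ell/2^j$ tokens, ignoring an incomplete last interval. There are at most $2^jm/128$ intervals at level $j$. Constrain both $w_J$ and $-w_J$ with parameter $\lambda_j=4\sqrt{j\ln4}$. The theorem applies because

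$$
2\sum_{j\ge0}\frac{2^jm}{128}\,4^{-j}\le\frac m{32}.
$$

Sums over level-zero intervals do not change. Every prefix is a union of level-zero intervals and at most one interval from each other level. Its sum therefore changes by at most $\sum_{j\ge1}O(\sqrt{j\ell/2^j})=O(\sqrt\ell)$.

### A.2 Shortening the remaining segments

A *sweep* applies Section A.1 separately to each class of free segments with lengths in $(\ell/2,\ell]$, for $\ell=1,2,4,\dots$. It fixes at least a quarter of the free tokens. If all free segments have length at most $L'$, the errors form a geometric series with sum $O(\sqrt{L'})$.

Start by cutting each source's tokens into segments of length at most $L$. This takes at most $n/L$ cuts. Set all variables to zero.

At the start of phase $r\ge0$, there will be at most $n/4^r$ free tokens, in segments of length at most $L/2^r$. Perform five sweeps. Since $(3/4)^5<1/4$, at most $n/4^{r+1}$ free tokens remain. Cut each free segment longer than $L/2^{r+1}$ into two segments of at most that length, keeping all token values unchanged. The number of new cuts is at most

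$$
\frac{n/4^{r+1}}{L/2^{r+1}}=\frac{n}{2^{r+1}L}.
$$

When the length bound reaches one, round the free tokens in order. Choose each sign to keep the accumulated rounding error in $[-1,1]$.

There are at most $2n/L$ cuts in total, and defects occur only at cuts. Every prefix sum is at most $1+\sum_rO(\sqrt{L/2^r})=O(\sqrt L)$ in absolute value. ∎

## Appendix B: Proof of Theorem 1

For $I=[t-a,t-1]$ with $1\le a<t\le M$, put

$$
w_{i,I}=f_t^{(i)}(a+1)-f_t^{(i)}(a)\ge0 .
$$

For each source, the weights of the intervals with a given right endpoint sum to at most one.

A token now specifies a source and a slot. For a multiset $X$ of tokens, let $X_i(I)$ count those of source $i$ in $I$. Define

$$
\Phi_q(X)=\sum_{i,t}f_t^{(i)}(1)+\sum_{i,I}w_{i,I}\Big(1-\frac{X_i(I)}q\Big)^+ .
$$

Call $X$ *$q$-feasible* if each slot holds at most $q$ tokens. A 1-feasible $X$ is a schedule, and its cost is $\Phi_1(X)/(NM)$. Tokens that reach slot $M$ do not affect $\Phi_q$ and are discarded. Slots from $M$ onward are regarded as empty.

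### B.1 Delaying and inserting tokens

Delaying a token from slot $s$ to $s+1$ harms only intervals that end at $s$. It raises $\Phi_q$ by at most $1/q$.

Now add one token in slot $s$ to a $q$-feasible multiset. We can restore feasibility at a further cost of at most $N/q$, as follows.

Suppose a slot $s'\in[s,s+N-1]$ had room. Delay one token from each of the slots $s,\dots,s'-1$. This costs at most $(s'-s)/q$.

Otherwise these $N$ slots now hold $qN+1$ tokens, so some source has at least $q+1$ of them. Delete the earliest of these, in slot $s'$. An interval that contains $s'$ and ends at or after $s+N-1$ still has $q$ tokens of that source. The deletion therefore costs at most $(s+N-1-s')/q$. Then delay tokens from $s,\dots,s'-1$ as before.

These cost bounds remain valid in the presence of other tokens that have not yet been inserted.

### B.2 Halving

Let $X$ be $2q$-feasible. Order its at most $2qM$ tokens by slot and apply Lemma 1. Let $Y$ be one of the two color classes, chosen uniformly. Let $Z$ contain the later token of every defect, so that $|Z|\le4qM/L$. We claim that

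$$
\mathbb E\,\Phi_q(Y\cup Z)\le\Phi_{2q}(X).\tag{1}
$$

The set $Y\cup Z$ contains at least one of any two successive tokens of a source. It contains each token with probability at least $1/2$. Suppose $X_i(I)=m$. If $m$ is even, at least $m/2$ of these tokens survive. If $m$ is odd, at least $(m-1)/2$ of the first $m-1$ survive, and the last survives with probability at least $1/2$. The function $(1-x/q)^+$ is nonincreasing and linear between consecutive integers. This proves (1).

Any $d$ consecutive slots contain at most $qd+O(\sqrt L)$ tokens of $Y$. Scan the slots in order, delaying by one slot all tokens of $Y$ beyond the first $q$. The number delayed from a slot is the largest excess over capacity of an interval ending there, which is $O(\sqrt L)$. Thus $Y$ becomes $q$-feasible at cost $O(M\sqrt L/q)$.

Insert the tokens of $Z\setminus Y$ one at a time, using Section B.1. The result $X'$ is $q$-feasible, and

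$$
\mathbb E\,\Phi_q(X')\le\Phi_{2q}(X)+O\Big(\frac{M\sqrt L}{q}+\frac{MN}{L}\Big).
$$

Take $L$ to be a power of two within a factor of two of $(qN)^{2/3}$. The error is then $O(MN^{1/3}q^{-2/3})$.

### B.3 The full procedure

Let $x_{i,s}=\mu_{i,s+1}(1)$, and let $q_0$ be the least power of two that is at least $NM$. Place $\lfloor q_0x_{i,s}\rfloor$ tokens of source $i$ in slot $s$. This gives a $q_0$-feasible multiset $X$ of polynomial size.

By the union bound, the ideal process of source $i$ has no update in $I$ with probability at least $(1-\sum_{s\in I}x_{i,s})^+$. Taking floors raises this expression by at most $M/q_0\le1/N$. Hence

$$
\Phi_{q_0}(X)\le NM\langle f,\mu\rangle+M.
$$

Halve until $q=1$. The errors form a geometric series with sum $O(MN^{1/3})$. Dividing by $NM$ gives the bound. No step of the procedure uses $f$. ∎

## Appendix C: Proof of Theorem 2

We may assume $\delta+1/N<1$. Fix $t<M$, and consider the cost in slot $t+1$.

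Let $\mathcal R$ be the set of requests alive in slot $t$. It contains at most one request from each source $i$, released in a slot $s_i$. These requests expire later than all others released by slot $t$. Through slot $t$, they are therefore served as a work-conserving queue that ignores all other requests. The length of this queue at the end of slot $u\le t$ is

$$
Q(u)=\max_{n\ge0}(X_n-n),\qquad X_n=\sum_iI_i(n),
$$

where $I_i(n)$ indicates that $s_i$ exists and lies in $(u-n,u]$.

The sources are independent, and $\mathbb EX_n\le(1-\varepsilon)n$. In particular, $n\ge(1+\varepsilon)\mathbb EX_n$. We use offset symmetrization, as in [25]. With primes denoting an independent copy, Jensen's inequality gives

$$
\mathbb EQ(u)\le\mathbb E\max_n\sum_i\Big[\big(1+\tfrac\varepsilon2\big)\big(I_i(n)-I_i'(n)\big)-\tfrac\varepsilon2\big(I_i(n)+I_i'(n)\big)\Big].
$$

Swapping the two copies of each source at random introduces independent uniform signs $\sigma_i$. Splitting the maximum then yields

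$$
\mathbb EQ(u)\le2\,\mathbb E\max_n\sum_i\Big[\big(1+\tfrac\varepsilon2\big)\sigma_i-\tfrac\varepsilon2\Big]I_i(n).
$$

Given the release times, these sums are partial sums of a random walk. Kingman's bound [24] states that a walk with i.i.d. steps of mean $-m<0$ and variance $V$ has expected supremum at most $V/(2m)$. Thus

$$
\mathbb EQ(u)\le2(1+\varepsilon/2)^2/\varepsilon\le5/\varepsilon .
$$

The total delay of the requests of $\mathcal R$ served by slot $t$ is at most $\sum_{u\le t}Q(u)$. This sum does not depend on the order of service. Under first-come first-served order, request $i$ waits at most $Q(s_i)$ slots.

Let $Q^{-i}$ be the queue without source $i$. It is independent of $s_i$ and obeys the same bound on its mean. Also $Q(s_i)\le1+Q^{-i}(s_i)$. The expected total delay is therefore at most $N(1+5/\varepsilon)\le6N/\varepsilon$.

Now compare each source's cost in slot $t+1$ with its ideal cost. A discarded source, or one still waiting, pays at most one more. A source whose request in $\mathcal R$ was served with delay $d$ has an age smaller than its ideal age by $d$, so it pays at most $\delta d$ more. Every other source pays its ideal cost. The expected excess per source is at most

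$$
\varepsilon+\frac5{\varepsilon N}+\frac{6\delta}\varepsilon\le7\sqrt{\delta+1/N}.\qquad∎
$$

## Appendix D: Proofs of Theorems 3 and 4

The function $R$ takes values in $[-\ln M,0]$. By Pinsker's inequality, it is 1-strongly convex for the first norm below. The second is its dual under $\langle\cdot,\cdot\rangle$:

$$
\|\mu\|^2=\frac1{NM}\sum_{i,t}\|\mu_{i,t}\|_1^2,\qquad
\|g\|_*^2=\frac1{NM}\sum_{i,t}\|g^{(i)}_t\|_\infty^2 .
$$

The standard bound for Follow the Regularized Leader [20, Theorem 2.11] gives, for every sequence $g_k$ and every $\mu\in\mathcal P$,

$$
\sum_k\langle g_k,\mu_k-\mu\rangle\le\frac{\ln M}\eta+\eta\sum_k\|g_k\|_*^2.\tag{2}
$$

Convex programming finds a point of $\mathcal P$ within distance $1/T$ of $\mu_k$ in polynomial time. Rounding that point instead adds at most one to the regret bound.

With full feedback, $\|g_k\|_*\le1$, so (2) is at most $2\sqrt{T\ln M}$. Rounding uses fresh randomness, and so adds $O(\alpha(N,\delta))$ per epoch in conditional expectation. Every schedule belongs to $\mathcal P$. This proves Theorem 3.

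With bandit feedback, $g_k$ has conditional mean $f_k$, and

$$
\mathbb E\|g_k\|_*^2\le\frac{\gamma\,(P/\gamma)^2}{NM}\le\frac{NM^3}\gamma .
$$

Take expectations in (2), with $\mu$ the best fixed schedule. The bound is $2\sqrt{TNM^3(\ln M)/\gamma}$, where $\gamma\ge1/N$. Probes add at most $\gamma T$, and rounding adds $O(\alpha(N,\delta)T)$. This proves Theorem 4. ∎

## Appendix E: Proof of Theorem 5

### E.1 Set splitting

A set of four $\pm1$ variables is *balanced* if its sum is zero. We use the following result [23, Lemma 3.2], which builds on [22]. Suppose every variable lies in at most three sets. For some absolute constant $\gamma_0>0$, it is NP-hard to distinguish these cases:

- **Yes:** some assignment balances every set.
- **No:** every assignment leaves at least a $\gamma_0$ fraction of the sets unbalanced.

Remove unused variables and take disjoint copies, so that the number of variables is $2n$ with $n$ large. There are then at least $n/2$ sets. Each set meets at most eight others, so the sets can be divided into nine *layers* of disjoint sets.

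Give each variable $u$ a twin $\bar u$, and let $U$ be the resulting set of $4n$ variables. In each layer, add the twin of each set. Cover the remaining variables with sets $\{u,\bar u,w,\bar w\}$. Each layer now partitions $U$ into $n$ quadruples.

In the Yes case, giving twins opposite signs balances all $9n$ quadruples. In the No case, every assignment on $U$ leaves at least $\gamma_1n$ of them unbalanced, where $\gamma_1=\gamma_0/2$.

### E.2 A sign matrix that tolerates changes

**Lemma 2.** *For every $\theta>0$ there is $K_\theta$ such that, for every $b\ge1$, a uniformly random $H\in\{\pm1\}^{640b\times b}$ has the following property with probability at least $0.9$. For every array $z_c(h)\in\{0,\pm2,\pm4\}$,*

$$
\sum_h\Big|\sum_cH_{hc}z_c(h)\Big|\ge\sqrt b\,(m-\theta b-K_\theta j),
$$

*where $m=|\{c:z_c(1)\ne0\}|$ and $j=|\{(c,h):z_c(h)\ne z_c(h+1)\}|$.*

*Proof.* First let $z$ be constant in $h$, with $m\ge1$. A row sum has second moment $\|z\|_2^2\ge4m$ and fourth moment at most $3\|z\|_2^4$. By the Paley–Zygmund inequality, its absolute value is at least $\sqrt m$ with probability at least $3/16$.

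By Hoeffding's inequality, at least $80b$ rows have this property, except with probability $e^{-5b}$. There are $5^b$ choices of $z$. So with probability at least $0.95$, the left side is at least $80b\sqrt m\ge m\sqrt b$ for all of them.

For a general array, put $d_c(h)=z_c(h)-z_c(1)$. It remains to bound

$$
\sum_h\Big|\sum_cH_{hc}d_c(h)\Big|=\max_{g\in\{\pm1\}^{640b}}\sum_c\sum_hg_hH_{hc}d_c(h).\tag{3}
$$

Fix $g$. The steps $g_hH_{hc}$ define an independent simple random walk for each column $c$. Let $\tau=\lceil\lambda\sqrt b\rceil$, with $\lambda\ge1$ to be chosen. Place a mark whenever the walk has moved distance $\tau$ from its previous mark, or from its start if there is none. Let $n_c$ count the marks.

The walk stays within $\tau$ of its last marked value, and the marked values have total variation $\tau n_c$. If column $c$ has $j_c$ changes, then $d_c$ has at most $j_c$ nonzero constant runs, and $|d_c|\le8$. Summing over these runs gives

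$$
\sum_hg_hH_{hc}d_c(h)\le8\tau(n_c+2j_c).
$$

By the maximal form of Hoeffding's inequality and the strong Markov property, $\Pr(n_c\ge r)\le p^r$, where $p=2e^{-\lambda^2/1280}$. For $p\le1/4$, this implies $\mathbb E\,p^{-n_c/2}\le2$. Markov's inequality and a union bound give

$$
\Pr\Big(\exists g:\ \sum_cn_c\ge\frac{\theta b}{16\lambda}\Big)\le\big(2^{641}p^{\theta/(32\lambda)}\big)^b .
$$

Since $p^{1/\lambda}\to0$ as $\lambda\to\infty$, some $\lambda$ depending only on $\theta$ makes this at most $0.05$. Outside that event, $\tau\le2\lambda\sqrt b$ shows that (3) is at most $\sqrt b\,(\theta b+32\lambda j)$. The triangle inequality completes the proof. ∎

### E.3 The event sequence

Both reductions use one sequence of events, with a parameter $1\le b\le n$. Sample $H$ as in Lemma 2 with $\theta=\gamma_1/36$, and put $\Lambda=200n$. The sources are the members of $U$ and $2\Lambda$ further sources, called *beacons*. Thus $N=404n$.

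A *cell* is a pair of consecutive slots. It either holds a quadruple or is blank. If it holds a quadruple, all four members have an event in its first slot. If it is blank, each of its slots $t$ has one event, belonging to beacon $t\bmod2\Lambda$. Events precede the transmission in their slot.

Divide each layer into $\lceil n/b\rceil$ groups of at most $b$ quadruples. Arrange the cells as follows.

1. For a group and a row $h$, form five runs of $b$ cells: *pad, window, pad, window, pad*. Quadruple $c$ occupies cell $c$ of the first window if $H_{hc}=1$, and of the second window otherwise. All other cells are blank.
2. A *pass* for a layer and a row $h$ lists these runs for all groups of the layer. This uses at most $20n=\Lambda/10$ slots. Blank cells extend the pass to $\Lambda$ slots.
3. A *round* is the same pass played twice.
4. A *cycle* lists, one layer after another, the rounds for $h=1,\dots,640b$. It has $\Theta(bn)$ slots.

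Repeat the cycle to fill $M$ slots. Each $u\in U$ has one event per pass. Successive events of any source are at least $0.9\Lambda$ slots apart.

We specify costs by the state at the end of each slot. Formally, the epoch has $M+1$ slots, with zero cost in the first. We write $\Gamma$ for a schedule's cost summed over all sources and slots.

Suppose the events of $U$ in the first pass of each round are labeled $\pm1$. Let $J$ count the label changes of all sources between successive rounds. For a window $W$ in a first pass, let $S(W)$ be the sum of its labels. Sums over $W$ below range over these windows.

**Lemma 3.** *In the No case, if $H$ has the property in Lemma 2, then every labeling satisfies*

$$
\sum_W|S(W)|\ge\Omega(M/\sqrt b)-O(J\sqrt b).
$$

*Proof.* Consider a cycle containing $J'$ changes. The labels of its first round leave at least $\gamma_1n$ quadruples unbalanced. A change affects at most nine quadruples. So at least $\gamma_1n-9J'$ quadruples are unbalanced in the first round of their own layer.

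For each group, let $z_c(h)$ be the label sum of quadruple $c$ in round $h$ of its layer. Set it to zero for a missing quadruple. The sums of the group's two windows differ by $\sum_cH_{hc}z_c(h)$.

There are at most $18n/b$ groups, and their arrays have at most $J'$ changes in total. By Lemma 2, the cycle contributes at least

$$
\sqrt b\,\big(\gamma_1n/2-(9+K_\theta)J'\big).
$$

Sum over the $\Theta(M/(bn))$ cycles. ∎

In both No cases below, we assume that $H$ has this property.

### E.4 Monotone costs

Take $b=\lceil n^{2/3}\rceil$. The *level* $\ell_u$ of $u\in U$ is the number of its events since its last transmission, capped at two. A beacon has level two if it has had an event since its last transmission, and level zero otherwise. A source pays one at level two and zero otherwise. These costs are monotone in age.

**Yes case.** Take a balanced assignment. Serve its positive variables in first passes and its negative variables in second passes, each within the cell of its event. Serve beacons at their events. At most one source pays in any slot, so $\Gamma\le M$.

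**No case.** Fix any schedule. An *overflow* is an event that finds its source at level two. That source has paid in every slot since its previous event. The number $E$ of overflows is therefore at most $\Gamma/(0.9\Lambda)$.

Call a slot *short* if it is idle or its transmission lowers the sum of levels by less than two. Let $Z$ count the short slots. Events add at least $2M-2E$ to the sum of levels, and transmissions remove at most $2M-Z$. The final sum is at most $2N$. Hence $Z\le2N+2E$, and

$$
I:=E+Z=O(N+\Gamma/N).\tag{4}
$$

Label an event of $u$ by the value of $(-1)^{\ell_u+e_u}$ just before it, where $e_u$ counts the events of $u$ so far. This value changes only at an overflow or in a short slot, so $J\le I$.

Let $P(t)$ and $B(t)$ count the sources at levels one and two at the end of slot $t$. Then $\Gamma=\sum_tB(t)$. Before an event in a first pass, $e_u$ is even. Such an event changes $P$ by exactly its label, unless it is an overflow. Transmissions change $P$ only in short slots.

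In each pad, choose the end of a cell at which $B$ is smallest. For a window $W$, let $s$ and $t$ be the chosen times in its two adjacent pads. Let $I_W$ count the overflows and short slots in $(s,t]$. Then

$$
|S(W)-(P(t)-P(s))|\le I_W .
$$

The sum of levels is $P+2B$. Apart from overflows and short slots, each cell adds four to it and removes four. So it changes by at most $2I_W$ between $s$ and $t$. It follows that

$$
|S(W)|\le3I_W+2B(s)+2B(t).
$$

The intervals $(s,t]$ are disjoint, and each pad is adjacent to at most two windows. At a chosen time, $B$ is at most $1/b$ times the cost paid in that pad. Therefore $\sum_W|S(W)|\le3I+4\Gamma/b$. Together with Lemma 3 and (4), this gives

$$
\frac M{\sqrt b}=O\Big(\frac\Gamma b+\frac{\Gamma\sqrt b}N+N\sqrt b\Big).
$$

Use a sufficiently large constant number of cycles, so that the left side absorbs the last term. Then $M=O(N^{5/3})$ and $\Gamma=\Omega(MN^{1/3})$. After normalization, the Yes and No cases differ by $\Omega(N^{-2/3})$.

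### E.5 Non-monotone costs

We may assume that $\delta$ is below a small absolute constant. Otherwise, replace it by that constant, which shrinks the class of costs and changes $\alpha$ by a constant factor. Put $\nu=\delta+1/N$ and $b=\min\{n,\lceil1/\delta\rceil\}$. Then $1/b=\Theta(\nu)$.

A source pays nothing before its first event. Afterwards, let $e$ be the slot of its latest event. Let $s$ be the slot of its latest transmission, with $s=0$ if there is none. The source pays

$$
\begin{cases}
\min\{1,\delta(s-e)\},&s\ge e,\\
\min\{1,\tfrac12+\delta s\},&s<e\text{ and the source is in }U,\\
1,&s<e\text{ and the source is a beacon.}
\end{cases}
$$

Increasing $s$ by one raises the cost by at most $\delta$, so these costs are $\delta$-monotone.

**Yes case.** Never serve the $2n$ negative variables. Serve the positive variables within the cell of each event, and serve beacons at their events. Then

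$$
\Gamma\le M(n+1+2\delta n)\le nM+\nu NM.\tag{5}
$$

**No case.** Fix any schedule. Call $u\in U$ *active* once it has transmitted in a slot $s\ge1/\delta$. Label each of its events $+1$ if it is already active, and $-1$ otherwise. Each label changes at most once, so $J\le N$.

An event is *due* if it has label $+1$ or belongs to a beacon. Its delay $d\ge0$ is the time until its source next transmits, possibly infinite. It is *served* by that transmission if $d<0.9\Lambda$, and *skipped* otherwise. A slot serves at most one due event.

Let $E$ count the skipped events, and let $Z$ count the slots that serve no due event. Put

$$
Y=E+Z+\sum_{\text{served events}}\min\{1,d/b\}.
$$

We first bound $\Gamma$ in terms of $Y$. Let $F$ count the events with label $-1$. There are $4nM/\Lambda$ events of $U$ and $M-2nM/\Lambda$ beacon events. The number of due events is $M-Z+E$. Hence

$$
F=2nM/\Lambda+Z-E.
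$$

Charge disjoint parts of the cost to events as follows.

- An event with label $-1$ is charged its source's cost in the preceding pass. This is at least $\Lambda/2$, provided that pass starts after slot $1/\delta+2\Lambda$.
- A due event is charged its source's cost in the $0.9\Lambda$ slots starting at the event. If it is skipped, the charge is $0.9\Lambda$. If it is served, the charge is at least $\max\{d,\,0.9\Lambda\min(1,\delta d)\}$, which is at least $n\min\{1,d/b\}$.

The early passes and the end of the epoch reduce these charges by $O(N^2+N/\delta)$ in total. Substituting for $F$, and using $0.4\Lambda\ge n$, we obtain

$$
\Gamma\ge nM+nY-O(N^2+N/\delta).\tag{6}
$$

Next we bound the window sums in terms of $Y$. Call a due event *prompt* if $d<b$. Let $Q(t)$ count the prompt events waiting at the end of slot $t$, so that $\sum_tQ(t)$ is their total delay. In each pad, choose the end of a cell at which $Q$ is smallest.

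Let $s,t$ be the chosen times around a window $W$. The number of due events in $(s,t]$ is $t-s+S(W)/2$. The number of prompt events arriving in $(s,t]$, minus the number served there, is $Q(t)-Q(s)$. Therefore

$$
|S(W)|/2\le Q(s)+Q(t)+E_W+Z_W .
$$

Here $E_W$ counts the due events in $(s,t]$ that are not prompt, and $Z_W$ counts the slots in $(s,t]$ that serve no prompt event. Summing over windows gives

$$
\frac12\sum_W|S(W)|\le\frac2b\sum_tQ(t)+E+Z+2\,\big|\{\text{served events with }d\ge b\}\big|\le2Y.
$$

Lemma 3 now yields $Y\ge\Omega(M/\sqrt b)-O(N\sqrt b)$. Choose the number of cycles so that $M=\Theta(N^2+N/\delta)$ with a sufficiently large constant. Since $b\le N$, this absorbs the last error term and the one in (6). Thus

$$
\Gamma\ge nM+\Omega(NM\sqrt\nu).
$$

For small $\nu$, comparison with (5) gives a normalized gap of $\Omega(\sqrt\nu)$.

### E.6 Completing the reduction

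In both constructions, there are a computable value $V$ and an absolute constant $c_1>0$ with the following properties. In the Yes case, the optimal normalized cost is at most $V$. In the No case, it exceeds $V+c_1\alpha(N,\delta)$ with probability at least $0.9$ over $H$.

Set $c=c_1/20$, and suppose an algorithm as in Theorem 5 exists. Run it on the constructed costs, and accept if its schedule costs at most $V+c_1\alpha(N,\delta)$. By Markov's inequality, Yes instances are accepted with probability at least $0.9$. No instances are accepted with probability at most $0.1$. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
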